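# Optimal protocols for two mobilities: the least heat of mixing and unmixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least heat released when an overdamped particle is steered between two states exceeds its reversible value by an optimal transport cost, which vanishes for slow driving. The optimal potential, however, depends on the mobility. We ask what happens when one potential must steer two non-interacting species that differ only in mobility. We consider bounded densities in a periodic box of dimension at least two, allow arbitrary smooth potentials, and require the final state to be approached to arbitrary accuracy. We find the least heat in closed form when the duration is free, and to within $O(1/T)$ when it is at most $T$. For free duration, the excess over the reversible value is a weighted area between two curves that encode the initial and final distributions of composition. It vanishes only if these distributions coincide. In particular, complete unmixing costs infinite work, and the work obtainable by mixing equal amounts of the pure species grows continuously with the contrast in mobility, from zero to $\ln 2$ thermal units per particle.

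---

Much of the finite-time thermodynamics of small systems rests on one formula. After Schmiedl and Seifert had optimized the driving of harmonic traps [1], Aurell, Mejía-Monasterio and Muratore-Ginanneschi solved the problem for arbitrary potentials [2]. The least mean heat released by an overdamped particle of mobility $1/\tau$, taken between two densities in time $T$, is

$$
Q=-\Delta S+\frac{\tau}{T}\,\mathcal W^2 . \tag{1}
$$

Here and below energies are measured in units of $\beta^{-1}$, $\Delta S$ is the entropy change, and $\mathcal W^2$ is the least mean square displacement that carries one density to the other. Formula (1) has led to a refined second law [3] and to many speed limits [4]. It implies that a transition becomes reversible when it is performed slowly enough.

The optimal potential of [2] is $-(\psi+\ln m)$, where $m$ is the density and $\psi/\tau$ is the potential of a Burgers flow. It is therefore tailored to one density and one mobility. Suppose that a suspension contains two kinds of particles which feel the same potential but different friction. They are identical in equilibrium, yet time-dependent potentials can sort them [5]. What replaces (1)?

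Restrictions on the control are known to force dissipation even in slow processes, for instance when they impose a symmetry [6]. Protocols for systems with uncertain parameters [7], and particular sorting devices [8,9], have also been studied. The closest earlier work comes from separation science. Onsager related isotope separation to dissipation [10], and Dirac's value function measures the effort of an ideal cascade of weak stages [11]. Kedem and Caplan found the best efficiency of two linearly coupled flows [12], and the efficiencies of membrane stages and cascades are analysed in [13,14]. We borrow from this literature the idea of a cascade and the optimization of a single stage. These works treat specified devices, mostly in steady operation. To our knowledge the least heat over all time-dependent potentials has not been determined.

In this Letter we determine it for non-interacting particles in a periodic box of dimension $d\ge2$. We derive a lower bound that holds for every protocol, however far from equilibrium, and then construct smooth potentials that approach it. The result is an explicit dissipation that no amount of slowness removes.

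***Two species under one protocol:*** The particles move in $\Omega=(\mathbb R/L\mathbb Z)^d$ with mobilities $\mu_i=1/\tau_i$, where $\tau_1\ne\tau_2$. Their densities obey the Fokker–Planck equations

$$
\partial_t m_i+\nabla\cdot(\mu_i m_i f_i)=0,\qquad f_i=-\nabla(V+\ln m_i). \tag{2}
$$

A *protocol* is a potential $V(x,t)$ of finite duration, smooth apart from finitely many jumps in time. A *state* is a pair $m=(m_1,m_2)$ of bounded non-negative densities with fixed masses $N_1,N_2>0$, $N_1+N_2=1$. We put $\bar\tau=N_1\tau_1+N_2\tau_2$. The mean heat released per particle is

$$
Q=-\sum_i\int\! dt\!\int V\,\partial_t m_i=\sum_i\mu_i\int\! dt\!\int m_i\left(|\nabla V|^2-\nabla^2V\right). \tag{3}
$$

We say that states converge *boundedly* if they are uniformly bounded and converge in $L^1$. The entropy $S(m)=-\sum_i\int m_i\ln m_i$ is continuous under bounded convergence, and upper semicontinuous in $L^1$. Solutions of (2) are smooth in $x$ and positive for $t>0$, and converge boundedly to their initial state as $t\to0$. Integration by parts therefore gives

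$$
Q+\Delta S=\int\! dt\!\int\left(\mu_1m_1|f_1|^2+\mu_2m_2|f_2|^2\right). \tag{4}
$$

One potential cannot in general produce two prescribed densities exactly. We thus define the least heat and the least dissipation by

$$
Q_T(m,m')=\lim_{\varepsilon\downarrow0}\,\inf Q,\qquad
\Sigma_T(m,m')=Q_T(m,m')+S(m')-S(m). \tag{5}
$$

The infimum runs over protocols of duration at most $T$ that take $m$ to within $\varepsilon$ of $m'$ in $L^1$. The value $T=\infty$ allows any finite duration. We call $\Sigma_T$ the *cost*, and call a transition *free* if $\Sigma_\infty=0$. By the first law, if the potentials before and after the protocol are given, the least work is $\Sigma_T$ plus the change in $\langle V\rangle-S$.

Two properties will be used repeatedly. First, $Q_T(m,\cdot)$ is by its definition lower semicontinuous in $L^1$. Hence $\Sigma_T(m,\cdot)$ is lower semicontinuous under bounded convergence. Second,

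$$
\Sigma_{T+T'}(m,m'')\le\Sigma_T(m,m')+\Sigma_{T'}(m',m''). \tag{6}
$$

Indeed, for a fixed protocol the evolution is an $L^1$ contraction, and (3) is a bounded linear functional of the initial state. One may therefore choose the second protocol first, and then make the first one sufficiently accurate.

Let $\rho=m_1+m_2$ be the total density and $c=m_1/\rho$ the local composition. Let $\nu$ be the distribution of the composition under $\rho\,dx$. It is determined by the convex function

$$
u(c)=\int(c'-c)_+\,\nu(dc')=\int\big[(1-c)\,m_1-c\,m_2\big]_+dx,\qquad 0\le c\le1, \tag{7}
$$

in which $c$ is a parameter. Every state satisfies $(N_1-c)_+\le u(c)\le N_1(1-c)$. Together with (7), this gives for any two states

$$
|u(c)-u'(c)|\le\min\{c,\;1-c,\;\|m-m'\|_1\}, \tag{8}
$$

where $u'$ is the function belonging to $m'$.

***A lower bound on the heat:*** Write $q=c(1-c)$. Since both species feel the same potential, their forces are tied together:

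$$
f_2-f_1=\nabla\ln\frac{m_1}{m_2}=\frac{\nabla c}{q}. \tag{9}
$$

For $g\in C^2[0,1]$ consider $\Phi=\int\rho\,g(c)\,dx$. The derivatives of $\rho g(c)$ with respect to $m_1$ and $m_2$ are $g+(1-c)g'$ and $g-cg'$. Equations (2) and (9) then yield

$$
\dot\Phi=\int\rho\,q^2g''(c)\,(f_2-f_1)\cdot(\mu_1f_1-\mu_2f_2). \tag{10}
$$

The dissipation rate in (4) minus $\dot\Phi$ is thus the integral of $\rho\,\mathcal B_k$, summed over Cartesian components, where $k=q^2g''$ and

$$
\mathcal B_k(f_1,f_2)=c\mu_1f_1^2+(1-c)\mu_2f_2^2-k\,(f_2-f_1)(\mu_1f_1-\mu_2f_2). \tag{11}
$$

Introduce the contrast $\delta$ and two weights $w_\pm$:

$$
\delta=\frac{(\tau_1-\tau_2)^2}{4\tau_1\tau_2},\qquad r=\sqrt{1+4\delta q},\qquad
w_\pm(c)=\frac{r\pm1}{2\delta q^2}=\frac{2}{q\,(r\mp1)}. \tag{12}
$$

The quadratic form (11) is positive definite at $k=0$. Its determinant is $\mu_1\mu_2(q+k-\delta k^2)$, with zeros $k_\pm=\pm q^2w_\pm$. It is therefore non-negative for $k_-\le k\le k_+$.

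Consequently, whenever $-w_-\le g''\le w_+$, every protocol satisfies

$$
Q+\Delta S\ \ge\ \Delta\Phi=\int_0^1g''(c)\,\Delta u(c)\,dc ,
$$

the equality being Taylor's formula. By (8) and the upper semicontinuity of $S$, the inequality survives the limit in (5).

Let $u_{\rm o},u_{\rm f}$ belong to the initial and final states. Take $g''$ compactly supported in $(0,1)$, increasing to $w_+$ where $u_{\rm f}>u_{\rm o}$ and decreasing to $-w_-$ where $u_{\rm f}<u_{\rm o}$. Monotone convergence gives our first main result. *In every dimension, for all states and all $T\in(0,\infty]$,*

$$
\Sigma_T(m_{\rm o},m_{\rm f})\ \ge\ \mathcal D(m_{\rm o},m_{\rm f}):=\int_0^1\Big[w_+\,(u_{\rm f}-u_{\rm o})_++w_-\,(u_{\rm o}-u_{\rm f})_+\Big]dc . \tag{13}
$$

The value $\mathcal D=\infty$ is allowed. To show that (13) is sharp we need two operations: exchanging particles between compartments, and moving compartments.

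***Exchange between neighbouring cells:*** Divide $\Omega$ into cubic cells of side $\ell=L/K$, $K\ge3$, with a vertex at the origin. A *grid state* is a state that is constant on each cell of such a grid.

Let $m$ be any state, $n_i^a$ its masses in cell $a$, and $\bar m$ the grid state with the same cell masses. Fix two cells $a,b$ sharing a face, and rates $\gamma_\pm>0$. Let $m'$ be the grid state obtained from $\bar m$ by solving

$$
\frac{dn_i^a}{ds}=-\frac{dn_i^b}{ds}=J_i:=\mu_i\left(\gamma_+n_i^b-\gamma_-n_i^a\right) \tag{14}
$$

for $0\le s\le1$. We claim that

$$
Q_\infty(m,m')\le\ln\frac{\gamma_+}{\gamma_-}\,\sum_i\Delta n_i^a,\qquad Q_\infty(m,\bar m)\le0 . \tag{15}
$$

This is a high-barrier limit of the kind treated in [15], and we prove it directly.

For small $\eta$, the *core* of a cell is the concentric cube of side $\ell-2\eta$. The *channel* is the box of thickness $2\eta$ between the facing sides of cores $a$ and $b$. Define $p^0$ to be

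- $\gamma_+/\gamma_-$ on core $a$, and $1$ on the other cores;
- $2\ell\gamma_+\eta^2$ in the channel;
- $\eta^3$ elsewhere.

Choose a smooth $p$ with $\eta^3\le p\le\max p^0$, which differs from $p^0$ only on a set of measure at most $\eta^7$ outside the cores. Apply the static potential $V=-\ln p$ for a time $1/\eta$, and put $s=\eta t$.

The heat is $\int V\rho$ at $s=0$ minus its value at $s=1$. The initial mass outside the cores is $O(\eta)$. By linearity we may discard it, which changes the final state by $O(\eta)$ and the heat by $O(\eta\ln\eta^{-1})$. For each species, $z=m_i/p$ then solves

$$
p\,\partial_sz=\frac{\mu_i}{\eta}\nabla\cdot(p\nabla z)
$$

with initial data bounded uniformly in $\eta$. The maximum principle and the spectral theorem in $L^2(p)$ give

$$
0\le z\le C,\qquad \int p|\nabla z|^2\le\frac{C\eta}{s},\qquad \|\nabla z\|_2\le\frac{C}{\eta\sqrt s}. \tag{16}
$$

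By the Poincaré and trace inequalities, $z$ differs from its mean on a core by $O(\sqrt{\eta/s})$, in $L^2$ of that core and of its faces. The mass outside the cores remains $O(\eta)$.

For each cell let $\chi$ be the product of one-dimensional trapezoids that equals $1$ on its core and falls linearly to $0$ across the adjoining walls of thickness $2\eta$. Then $\int m_i\chi$ is the cell mass up to $O(\eta)$, and

$$
\frac{d}{ds}\int m_i\chi=-\frac{\mu_i}{\eta}\int p\,\nabla z\cdot\nabla\chi .
$$

Replacing $p$ by $p^0$ changes the right side by at most $C\eta^{-2}\eta^{7/2}\|\nabla z\|_2$. The region where $p^0=\eta^3$ contributes at most $C\eta^{-2}\eta^{3}\eta^{1/2}\|\nabla z\|_2$. Both errors are $O(\sqrt{\eta/s})$.

The channel contributes only for the cells $a$ and $b$, with opposite signs. For $a$ it gives $\mu_i\ell\gamma_+$ times the integral of $z$ over the face of core $b$ minus that over the face of core $a$. This is $J_i+O(\sqrt{\eta/s})$. Gronwall's inequality now shows that the cell masses converge to the solution of (14). So the final state tends to $m'$ and the heat to the value in (15). Omitting the channel, and taking $p^0=1$ on all cores, proves the second inequality in (15).

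We draw two consequences. First, let the rates be piecewise continuous and bounded away from $0$ and $\infty$, and let the four masses be positive. Approximating the rates by step functions and adding the entropy change, we obtain for grid states joined by (14)

$$
\Sigma_\infty\le\int ds\sum_iJ_i\ln\frac{\gamma_+n_i^b}{\gamma_-n_i^a}. \tag{17}
$$

Second, suppose that the two cells have the same composition, or that one is empty. Let $a$ hold a share $\theta$ of their total mass $\omega$. Complete relaxation, meaning $\gamma_\pm\to\infty$ at fixed ratio, changes the share to $\theta'=\gamma_+/(\gamma_++\gamma_-)$ and restores the common composition. By (15) the cost is at most

$$
\omega\left[\theta\ln\frac{\theta}{\theta'}+(1-\theta)\ln\frac{1-\theta}{1-\theta'}\right].
$$

A succession of small steps makes the total as small as we wish, and $\theta'=0,1$ follow by semicontinuity. Thus *pooling and dividing at fixed composition are free*.

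***Transport at fixed composition:*** Let $X_t$, $0\le t\le T$, be a smooth family of diffeomorphisms of $\Omega$ with $X_0$ the identity. Write $X_{t\#}$ for the induced transport of densities. We claim that for every state

$$
\Sigma_T(m,X_{T\#}m)\le\sum_i\tau_i\int_0^T\!dt\int|\dot X_t|^2m_i . \tag{18}
$$

Take $p$ as above, with no channel and with $p=1$ on all cores, and apply $V=-\ln X_{t\#}p$. Write the density of species $i$ at time $t$ as $X_{t\#}(pz)$. With $G=(DX_t)^{-1}$, equation (2) becomes

$$
p\,\partial_tz+\nabla\cdot\big[pz\,G(v-\dot X)\big]=0,\qquad v=-\mu_iG^{\mathsf T}\nabla\ln z . \tag{19}
$$

We first show that the particles follow the walls. Let $z'$ be the part of $z$ that starts in the cores. The rest carries mass $O(\eta)$ at fixed $\ell$. Multiplying the equation for $z'$ by $z'$, and using the Young and Gronwall inequalities, we get

$$
\sup_t\int pz'^2+\int_0^T\!dt\int p|\nabla z'|^2\le C,
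$$

with $C$ independent of $\ell$ and $\eta$. Hence the mass outside the cores vanishes as $\eta\to0$. Since $\int p|\nabla\chi|^2=O(\eta^2)$, testing the equation for $z'$ against $\chi$ shows that the changes of the cell masses also vanish, uniformly in $t$. The Poincaré inequality on the cores then gives

$$
\limsup_{\eta\to0}\int_0^T\|pz-\bar m_i\|_1^2\,dt\le C\ell^2 .
$$

Choose a sequence with $\ell\to0$ and with $\eta\to0$ sufficiently fast. Then $pz\to m_i$ in $L^2(0,T;L^1)$ for both species. We stop the protocols at times $t_*\to T$, chosen so that $pz(t_*)\to m_i$ in $L^1$ for both species. The final states tend to $X_{T\#}m$.

To estimate the heat, put $H=\int pz\ln z$. Equation (19) gives $\dot H=-\tau_i\int pz\,v\cdot(v-\dot X)$. As $|v-\dot X|^2\ge0$, the dissipation rate satisfies

$$
\tau_i\int pz|v|^2\le\tau_i\int pz|\dot X|^2-2\dot H .
$$

Because $p\le1$, the entropy of the species is at least $-H+\int pz\ln\det DX_t$. At $t=0$ equality holds up to $o(1)$. The heat released by the species is therefore at most

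$$
\tau_i\int_0^{t_*}\!dt\int pz|\dot X|^2-\big[H(t_*)-H(0)\big]-\int pz(t_*)\ln\det DX_{t_*}+o(1).
$$

Now $H(0)\to\int m_i\ln m_i$ and $H\ge\int pz\ln(pz)$, so the bracket has non-negative lower limit. The last integral tends to $\int m_i\ln\det DX_T$, which is the entropy change from $m_i$ to $X_{T\#}m_i$. This proves (18).

From here on $d\ge2$. Let $P$ permute the cells of a grid by translations. Such maps can be approximated by flows [16], and we need the quantitative statement

$$
\Sigma_T(m,P_\#m)\le\frac{d\,\bar\tau L^2}{4T}. \tag{20}
$$

By subdividing the cells we may take $\ell$ arbitrarily small. We use four steps.

(i) Contract the content of each cell by a factor $1/2$ about its centre. The result is a bounded limit of states $Y_\#m$, where $Y$ acts on each coordinate separately, preserves the cells, and has derivatives at least $1/2$. Apply (18) to the linear interpolation between the identity and $Y$, and use semicontinuity.

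The contents now lie in disjoint closed cubes. Any smooth motion of these cubes by translations and dilations that keeps them disjoint extends to a family $X_t$, by cutting off the velocity fields. So (18) applies to the remaining steps.

(ii) Shrink each cube, inside its cell, to a very small cube centred at a generic point.

(iii) Move each cube at constant velocity to the centre of its destination cell, over a distance at most $\sqrt d\,(L/2+\ell)$. Two centres meet only if the difference of their starting points lies on a countable union of lines. This is a null set because $d\ge2$. Sufficiently small cubes therefore stay disjoint.

(iv) Expand each cube until it nearly fills its cell, and use semicontinuity.

Allot the time $\ell T/L$ to each of steps (i), (ii) and (iv). Their displacements are at most $\sqrt d\,\ell$, so their costs are $O(\ell)$. Step (iii) gives (20) as $\ell\to0$.

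In particular, permutations are free. Call the content of a non-empty cell of a grid state a *batch*. By permuting and pooling we can gather all batches of equal composition into one cell, and these operations can be undone freely. Passing to a common refinement of the grids, we see that any two grid states with the same $\nu$ are freely connected. By (6), *the cost $\Sigma_\infty$ between grid states depends only on their composition distributions*.

***Optimal stages of separation and mixing:*** Let $[c]$ denote a unit point mass at composition $c$. A *split* of mass $\omega$ is the change

$$
\omega\,[c]\ \longrightarrow\ \frac\omega2\,[c-\epsilon]+\frac\omega2\,[c+\epsilon]
$$

in a part of $\nu$, and a *merge* is its reverse. We show that, uniformly for $c$ in a compact subinterval of $(0,1)$,

$$
\Sigma_\infty\le\frac\omega2\,w_\pm(c)\,\epsilon^2\,\big(1+O(\epsilon)\big), \tag{21}
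$$

with the upper sign for a split and the lower sign for a merge.

Put $(c_1,c_2)=(c,1-c)$, and write the masses in two neighbouring cells as

$$
n_i^a=\frac\omega2\,c_i(1+\alpha_i),\qquad n_i^b=\frac\omega2\,c_i(1-\alpha_i),\qquad y=\alpha_1-\alpha_2 .
$$

Both cells have composition $c$ when $y=0$. The split configuration is $\alpha^*=(\epsilon/c_1,-\epsilon/c_2)$, where $y=\epsilon/q$. With a dot for $d/ds$, equation (14) reads

$$
\dot\alpha_i=\mu_i\big[\gamma_+(1-\alpha_i)-\gamma_-(1+\alpha_i)\big]. \tag{22}
$$

For $k=k_\pm$ let $(e_1,e_2)$ span the kernel of $\mathcal B_k$. The kernel is one-dimensional, because the off-diagonal coefficient is non-zero. Then

$$
0<\sum_ic_i\mu_ie_i^2=k\,(e_2-e_1)(\mu_1e_1-\mu_2e_2). \tag{23}
$$

We may thus normalize $e_2-e_1=1$. The vector $e$ then depends continuously on $c$, and $\mu_1e_1-\mu_2e_2$ has the sign of $k$.

We move with velocity $\dot\alpha_i=\mu_ie_i$ along the line through $\alpha^*$, on the segment $0<y\le\epsilon/q$. For $k_+$ the variable $y$ increases, and for $k_-$ it decreases. Along the segment $\alpha=O(\epsilon)$. Solving (22) for the rates gives

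$$
\gamma_\pm=\frac{1\pm(\alpha_1+e_1y)}{2y},
$$

and both are positive for small $\epsilon$. The logarithm in (17) equals

$$
\ln\left(1+\frac{e_i}{\gamma_-(1+\alpha_i)}\right)=2ye_i\,\big(1+O(\epsilon)\big).
$$

Since $J_i=\omega c_i\mu_ie_i/2$, identity (23) turns the integrand of (17) into $\omega k\,y\dot y\,(1+O(\epsilon))$. Its integral is $\omega|k|\epsilon^2(1+O(\epsilon))/(2q^2)$, which is (21).

It remains to treat the end $y=0$, where the rates diverge. For a merge we stop just before it and use semicontinuity. For a split we start at that end and apply constant rates for which the bracket in (22) has the sign of $\mu_1-\mu_2$. This makes $y$ positive in an arbitrarily short time and at arbitrarily small cost. We then follow the parallel line up to $y=\epsilon/q$, and again use semicontinuity.

***Optimal heat in unlimited time:*** We now assemble the stages into a cascade. Suppose first that $m_{\rm o}$ and $m_{\rm f}$ are grid states with no pure batch. Choose a compact interval in $(0,1)$ that contains all their compositions in its interior. Divide it by nodes $\hat c_0<\dots<\hat c_n$ of small spacing $\epsilon$.

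Let $\nu_{\rm o}^\epsilon$ and $\nu_{\rm f}^\epsilon$ be obtained by sharing each atom between the two adjacent nodes, preserving its mass and mean. This does not change $u$ at the nodes.

The passage from $\nu_{\rm o}$ to $\nu_{\rm o}^\epsilon$ costs $O(\epsilon^2)$. Indeed, split each atom with a step equal to its distance from the nearest node. At least half of its mass lands on a node, and the rest stays in the same interval. Iterating gives a geometric series of costs, and semicontinuity applies to the limit.

The passage from $\nu_{\rm f}^\epsilon$ to $\nu_{\rm f}$ also costs $O(\epsilon^2)$. Let the two parts of each atom relax completely, with $\gamma_+/\gamma_-$ equal to their mass ratio. The right side of (15) is then zero, and the entropy of mixing is $O(\epsilon^2)$.

For two distributions on the nodes with the same mass and mean,

$$
\nu'-\nu=\sum_{0<j<n}\frac{\Delta u(\hat c_j)}{\epsilon}\,\Big([\hat c_{j-1}]-2[\hat c_j]+[\hat c_{j+1}]\Big). \tag{24}
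$$

The $j$th term is a split or a merge of mass $2|\Delta u(\hat c_j)|/\epsilon$, according to the sign of $\Delta u(\hat c_j)$. Suppose that both distributions give positive mass to every node. We perform (24) in many identical small rounds. Each round starts from a convex combination of $\nu$ and $\nu'$, so the masses it needs are available. By (6) and (21),

$$
\Sigma_\infty\le\big(1+O(\epsilon)\big)\,\epsilon\sum_{0<j<n}\Big[w_+(\Delta u)_++w_-(-\Delta u)_+\Big](\hat c_j). \tag{25}
$$

The same bound holds from $\nu_{\rm o}^\epsilon$ to $\nu_{\rm f}^\epsilon$. Splits of arbitrarily small masses turn $\nu_{\rm o}^\epsilon$ into a nearby $\tilde\nu$ with mass at every node. Apply (25) from $\tilde\nu$ to $(1-\theta)\nu_{\rm f}^\epsilon+\theta\tilde\nu$, and let first $\theta$ and then the small masses tend to zero. As $\epsilon\to0$, the Riemann sum (25) converges to $\mathcal D(m_{\rm o},m_{\rm f})$. Hence $\Sigma_\infty\le\mathcal D$ for these states.

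Next keep $m_{\rm f}$ as it is and let $m_{\rm o}$ be arbitrary. Since $w_-\le1/q$, inequality (8) bounds the second integrand in (13) by $2$. The first integrand vanishes outside a fixed compact subinterval, because there $u_{\rm f}=(N_1-c)_+$ is as small as any $u$ can be. So $\mathcal D(\cdot,m_{\rm f})$ is continuous in $L^1$.

By (15), passing from $m_{\rm o}$ to $\bar m_{\rm o}$ costs at most $S(\bar m_{\rm o})-S(m_{\rm o})$, which vanishes as $\ell\to0$. A brief exchange with a batch of different composition makes any pure batch impure, at arbitrarily small cost. These steps change the state arbitrarily little in $L^1$, so the previous case applies.

Finally let $m_{\rm f}$ be arbitrary. Let $m'$ be the cell average of the state with densities $(1-\theta)m_{{\rm f},i}+\theta N_i\rho_{\rm f}$. It has no pure batch, and it converges boundedly to $m_{\rm f}$ as $\theta,\ell\to0$. Jensen's inequality gives $u'\le u_{\rm f}$, so the first term of $\mathcal D(m_{\rm o},m')$ is at most that of $\mathcal D(m_{\rm o},m_{\rm f})$. The second term converges by dominated convergence. Semicontinuity and (13) now give $\Sigma_\infty=\mathcal D$ for all states.

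***Optimal heat in finite time:*** The cascade is slow, but it can be run quickly on a small scale. Assume $\mathcal D<\infty$. Take a protocol $V$ of duration $T_0$ that leads from $m_{\rm o}$ to a state $m'$ near $m_{\rm f}$, with heat near $Q_\infty(m_{\rm o},m_{\rm f})$. For an integer $M$, the protocol $V(Mx,M^2t)$ takes $m_{\rm o}(Mx)$ to $m'(Mx)$ in time $T_0/M^2$, and releases the same heat.

On the grid of side $L/(KM)$, let $P$ send the cell with index $Ml+j$ to the cell with index $Kj+l$, where $l\in\{0,\dots,K-1\}^d$ and $j\in\{0,\dots,M-1\}^d$. If $m$ is constant on cells of side $L/K$, then $P_\#m=m(M\,\cdot)$. Moreover $P_\#$ preserves $L^1$ distances, sup norms and entropy. Hence, as $K\to\infty$,

$$
P_\#m_{\rm o}\to m_{\rm o}(M\,\cdot),\qquad P^{-1}_\#\,m'(M\,\cdot)\to m'
$$

boundedly. By (20), each of these two changes of scale can be made in a time $t$ with heat at most $d\bar\tau L^2/(4t)$.

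Take $2t=T-T_0/M^2$ and use (6). Let $M\to\infty$, and then let $m'\to m_{\rm f}$ using the semicontinuity of $Q_T$. We arrive at our second main result.

*Let $d\ge2$ and $\tau_1\ne\tau_2$. For any two states, and any $T\in(0,\infty]$, the least heat (5) satisfies*

$$
\boxed{\;-\Delta S+\mathcal D\ \le\ Q_T(m_{\rm o},m_{\rm f})\ \le\ -\Delta S+\mathcal D+\frac{d\,\bar\tau L^2}{T}\;} \tag{26}
$$

*with $\mathcal D$ given by (7), (12) and (13).*

The least dissipation therefore tends to zero for slow driving, as it does in (1), if and only if $\nu_{\rm o}=\nu_{\rm f}$. Otherwise it tends to a positive limit. This limit depends only on the two composition distributions and on the ratio of the mobilities.

***Work of mixing and of separation:*** The weights can be integrated in closed form. With $\sigma=2c-1$, differentiation shows that $g_\pm''(c)=w_\pm(c)$ for

$$
g_\pm=\frac1\delta\left[(1+\delta)\,\sigma\operatorname{artanh}\frac\sigma r-r-\delta\operatorname{arcoth}r\pm\sigma\operatorname{artanh}\sigma\right]. \tag{27}
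$$

If $u_{\rm f}\ge u_{\rm o}$ everywhere, $\mathcal D$ is the increase of $\int\rho\,g_+$. If $u_{\rm f}\le u_{\rm o}$, it is the decrease of $\int\rho\,g_-$. Both statements assume that these integrals are finite, which is always so for $g_-$.

Consider Gibbs' mixing experiment. Equal amounts of the pure species uniformly fill the two halves of the box, and end uniformly mixed. The potential vanishes before and after. Then $\Delta S=\ln2$ and $u_{\rm o}-u_{\rm f}=\frac12\min\{c,1-c\}$. By (26), the supremum of the work that can be extracted per particle is

$$
W_{\rm mix}=\int_0^{1/2}\frac{r-1}{r+1}\,\frac{dc}{1-c}
=\ln\frac{2\kappa}{1+\kappa}+\frac{\ln\kappa}{\kappa^2-1}-\frac1{1+\kappa},
\qquad \kappa=\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}} . \tag{28}
$$

It behaves as $\delta/8$ for nearly equal mobilities and increases to $\ln2$ as $\delta\to\infty$. For $\tau_2=2\tau_1$ it is about $0.015$, or two percent of the free energy of mixing. The jump from $0$ to $\ln2$ in the Gibbs paradox is thus replaced by a continuous function. Continuous interpolations are known for quantum particles with overlapping internal states [17,18]. Here the particles are classical and only their kinetics differs.

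Conversely, separating an equimolar mixture into equal parts of compositions $\varepsilon$ and $1-\varepsilon$ has

$$
\mathcal D=g_+(\varepsilon)-g_+(1/2)=\frac1\delta\ln\frac1\varepsilon+O(1)\qquad(\varepsilon\to0). \tag{29}
$$

Complete separation needs infinite work, although its free energy is only $\ln2$ per particle.

Two classical quantities appear in these formulas. The entropy of mixing corresponds to the weight $1/q$, and $1/q\pm w_\pm=q^{-1}(r\pm1)/(r\mp1)$. So the best efficiency of both separation and mixing at composition $c$ is $(r-1)/(r+1)$, which has the Kedem–Caplan form [12]. Inequality (13) shows that no transient or strongly driven protocol improves on it. Furthermore $w_+-w_-=1/(\delta q^2)$. For compositions bounded away from $0$ and $1$ this gives

$$
\mathcal D(m_{\rm o},m_{\rm f})-\mathcal D(m_{\rm f},m_{\rm o})=\frac1\delta\,\Delta\!\int\rho\,(2c-1)\ln\frac{c}{1-c}\,dx . \tag{30}
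$$

The integrand contains Dirac's value function [11]. It was introduced for weak separation, but here it gives the exact difference between the least dissipations of a transition and of its reverse, at every ratio of mobilities.

To summarize, we have found the least heat, for unrestricted duration, with which one potential can steer two non-interacting species of different mobility in a periodic box of dimension at least two. In finite time we have located it to within $d\bar\tau L^2/T$. We do not claim that this coefficient is optimal, and in one dimension we have proved only the lower bound. Our protocols approach the optimum by means of ever thinner and higher walls, whereas the lower bound applies to every protocol.
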